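\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,urlcolor=blue, citecolor=red,linkcolor=blue]{hyperref}
\usepackage[left=2cm, right=2cm, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Null controllability with and without a control]{Null controllability with and without a control for a semilinear degenerate parabolic equation with a Robin boundary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

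\begin{abstract}
We study a one-dimensional degenerate parabolic equation with a singular potential and a weighted nonlinearity of power $p$, controlled through a weighted Robin condition at the singular endpoint. Solutions are required to satisfy the scale-invariant growth bound at that endpoint. Let $\nu>0$ be the Bessel index of the operator. With absorption, the system is locally null controllable if and only if $p<1+1/\nu$. With a source, it is locally null controllable if $p<1+2/\nu$, and it is not if $p>1+2/\nu$. For $p\geq1+1/\nu$ the control is forced to vanish. However, for $1+1/(\nu+1)<p<1+2/\nu$ the solutions of the equation with a source are not unique, and every small datum has one that reaches zero with no control and is singular only at the endpoint, at a sequence of times. We also treat the Dirichlet problem for $u_t-\Delta u=|u|^{p-1}u$ in a smooth bounded domain, with $p$ strictly between the Fujita and Sobolev exponents. There, every bounded datum has a mild solution that vanishes at any prescribed time and has only isolated singularities before it.
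\end{abstract}
\maketitle

\section{Introduction and main results}
Fix $T>0$, $0\leq\al<2$, $\beta\in\R$ and $\mu<(1-\al-\beta)^2/4$, and write $Q:=(0,1)\times(0,T)$. We work with the operator
\[\A u:=-(x^\al u_x)_x-\beta x^{\al-1}u_x-\frac{\mu}{x^{2-\al}}u\]
and the constants
\[\kappa:=\frac{2-\al}{2},\qquad \nu:=\frac1\kappa\sqrt{\frac{(1-\al-\beta)^2}{4}-\mu}>0,\qquad a:=\frac{\al+\beta-1}{2}-\kappa\nu .\]
For $p>1$ and $\epsilon\in\{-1,1\}$, our subject is the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
u_t+\A u&=\epsilon\,|x^au|^{p-1}u & &\text{in }Q,\\
[u(\cdot,t),x^{-a}](0)=f(t),\quad au(1,t)+u_x(1,t)&=0 & &\text{on }(0,T),\\
u(x,0)&=u_0(x) & &\text{in }(0,1),
\end{aligned}\right.
\end{equation}
where $[u,v]:=x^{\al+\beta}(uv_x-vu_x)$ is the Lagrange form and $x^au_0\in L^\infty(0,1)$. The weight $x^a$ measures $u$ against the ground state $x^{-a}$ of $\A$. The nonlinearity is a pure power when $\mu=0$ and $\al+\beta>1$.

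Galo-Mendoza and L\'opez-Garc\'ia \cite{GL} showed that the linear system is null controllable for every $\nu>0$, even when $x=0$ is limit point. A nonzero control makes $x^au$ grow like $x^{-2\kappa\nu}$ at the endpoint. The nonlinear term is therefore not a small perturbation, however small the data are, and we ask for which powers the controllability survives.

By a solution of (\ref{sys}) we mean a weak solution, see Definition \ref{defsol}, such that
\begin{equation}\label{growth}
|x^au(x,t)|^{p-1}\leq \frac{C}{x^{2-\al}}\quad\text{in }Q
\end{equation}
for some $C=C(u)$. This is the scale-invariant bound: the nonlinear potential may be as singular as the one in $\A$, with any constant. A datum $u_0$ is \emph{driven to zero} if there exist $f\in L^2(0,T)$ and a solution with $u(\cdot,T)=0$. The system is \emph{locally null controllable} if there is $\eta>0$ such that every datum with $\|x^au_0\|_\infty\leq\eta$ is driven to zero. Three exponents govern the answer,
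\[p_1:=1+\frac1{\nu+1}\quad<\quad p_2:=1+\frac1\nu\quad<\quad p_3:=1+\frac2\nu .\]
We also set $q_c:=(\nu+1)(p-1)$ and $L^q_*:=L^q((0,1);x^{\beta-2a}\mathrm{d}x)$.

\begin{theorem}\label{Teo1}
Let $T>0$, $0\leq\al<2$, $\beta\in\R$, $\mu<(1-\al-\beta)^2/4$ and $p>1$. For solutions satisfying (\ref{growth}) we have the following.
\begin{enumerate}
\item \textbf{Existence of a control.} If $p<p_2$ and $\epsilon=\pm1$, then (\ref{sys}) is locally null controllable with controls in $L^\infty(0,T)$.
\item \textbf{Loss of the control.} If $p\geq p_2$ and $\epsilon=\pm1$, then every solution has $f=0$. If moreover $\epsilon=-1$, no nonzero datum is driven to zero.
\item \textbf{Null controllability without a control.} If $\epsilon=1$ and $p_1<p<p_3$, then (\ref{sys}) is locally null controllable with $f=0$. The solution can be chosen so that $x^au\in C([0,T];L^q_*)$ for all $1\leq q<q_c$, and $x^au$ is locally bounded in $[0,1]\times[0,T)$ outside a sequence of points $(0,t_k)$ with $t_k\uparrow T$.
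\item \textbf{Optimality.} Let $\epsilon=1$ and $u_0\neq0$.
\begin{enumerate}
\item If $f=0$ and $x^au\in L^\infty(0,T;L^q_*)$ for some $q\geq1$ with $q>q_c$, then $u(\cdot,T)\neq0$. When $p<p_1$ this applies to every solution with $f=0$.
\item If $p>p_3$ and $(p-1)T\|x^au_0\|_\infty^{p-1}<1$, then $u_0$ is not driven to zero.
\end{enumerate}
\end{enumerate}
In (1) and (3) one can take $\eta=\e^{-C/T}$ for $T\leq1$, with $C$ independent of $T$.
\end{theorem}

Thus the threshold for local null controllability is $p_2$ for an absorption and $p_3$ for a source. For instance, for $u_t-(x^\al u_x)_x=\epsilon|u|^{p-1}u$ with $1<\al<2$ we get $p_1=3-\al$, $p_2=1/(\al-1)$ and $p_3=(3-\al)/(\al-1)$. For $\epsilon=1$ we do not decide the case $p=p_3$, nor whether $f=0$ suffices when $p=p_1$. Among the negative statements, only (4b) uses (\ref{growth}).

Statement (3) rests on a failure of uniqueness. At any instant the source can emit from $x=0$ an impulse of either sign and of nearly prescribed small mass, while both boundary conditions stay homogeneous. The choice of these masses takes the place of the control. The same mechanism works at interior points in any dimension, where it gives a global result.

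\begin{theorem}\label{Teo2}
Let $\Omega\subset\R^n$, $n\geq1$, be a smooth bounded connected open set, let $T>0$, and assume $p>1+2/n$ and $(n-2)p<n+2$. For every $u_0\in L^\infty(\Omega)$ the problem
\[u_t-\Delta u=|u|^{p-1}u\ \text{ in }\Omega\times(0,T),\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(\cdot,0)=u_0\]
has a mild solution $u\in L^p(\Omega\times(0,T))$ with the following properties.
\begin{enumerate}
\item \textbf{Extinction.} $u\in C([0,T];L^q(\Omega))$ for all $1\leq q<n(p-1)/2$, and $u(\cdot,T)=0$.
\item \textbf{Isolated singularities.} For each $T'<T$, $u$ is locally bounded in $\overline\Omega\times[0,T']$ outside a finite set.
\end{enumerate}
\end{theorem}
In particular, Theorem \ref{Teo2} covers data whose classical solution blows up before time $T$.

Linear equations controlled at a degenerate or singular endpoint were studied in \cite{Gueye,CMV,Biccari}, and in \cite{GL} for the present boundary conditions. The cost estimate of \cite{GL} is the control-theoretic input of Theorem \ref{Teo1}. Given that estimate, statement (1) follows from a time iteration of a familiar kind, see \cite{Marbach}. Statement (2) is a removability result in the spirit of \cite{BV,BP}, and (4a) is a uniqueness result like those in \cite{BC}. The main contributions are (3), (4b) and Theorem \ref{Teo2}.

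The numbers $p_1,p_2,p_3$ are the Fujita, Serrin and Sobolev exponents in dimension $2\nu+2$. Between the first and the last, Haraux and Weissler \cite{HW} found a self-similar solution of the semilinear heat equation with zero initial value. Perturbations of self-similar solutions were built in \cite{CDNW}, and other non-uniqueness theorems appear in \cite{MT,GHLL,Torebek}. These works produce several solutions from one datum. Here the non-uniqueness is used to reach a prescribed final state exactly, so that backward uniqueness fails too. The proof of (4b) combines an energy with weight $|y|^2$ and a Pohozaev identity, as Giga and Kohn \cite{GK} did for blow-up profiles, with the concavity method of Levine \cite{Levine}.

The plan is the following. Section 2 reduces (\ref{sys}) to a Bessel heat equation and collects the linear estimates. Section 3 constructs the impulses. Theorem \ref{Teo1} is proved in Section 4 and Theorem \ref{Teo2} in Section 5. The Appendix contains the facts on self-similar solutions that we need.

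\section{Functional setting and notion of solution}
Put $\langle u,v\rangle_\beta:=\int_0^1uv\,x^\beta\mathrm{d}x$. Let $j_0:=0$, and let $j_k$, $k\geq1$, be the positive zeros of the Bessel function $J_{\nu+1}$. By \cite[Section 2]{GL}, the operator $\A$ with the homogeneous boundary conditions is self-adjoint for this product. It has eigenvalues $\lambda_k=\kappa^2j_k^2$ and an orthonormal basis of eigenfunctions $\Phi_k(x)=\sqrt\kappa\,x^{-a}e_k(x^\kappa)$, where
\[e_0=\sqrt{2\nu+2},\qquad e_k(y)=\frac{\sqrt2\,y^{-\nu}J_\nu(j_ky)}{|J_\nu(j_k)|},\quad k\geq1.\]
Write $\mathcal O_a(\Phi_k):=\lim_{x\to0^+}x^a\Phi_k(x)$. We add the nonlinear term to the weak formulation of \cite{GL}.

\begin{definition}\label{defsol}
A solution of (\ref{sys}) is a function $u$ satisfying (\ref{growth}) and $x^au\in C([0,T];L^1_*)\cap L^p(0,T;L^p_*)$ such that, for all $k\geq0$ and $\tau\in[0,T]$,
\[\langle u(\tau),\Phi_k\rangle_\beta=\e^{-\lambda_k\tau}\langle u_0,\Phi_k\rangle_\beta+\int_0^\tau\e^{-\lambda_k(\tau-t)}\Big(f(t)\mathcal O_a(\Phi_k)+\epsilon\langle|x^au|^{p-1}u,\Phi_k\rangle_\beta\Big)\dd t.\]
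\end{definition}

Set
\[n:=2\nu+2>2,\qquad m:=\frac2{p-1},\qquad N(s):=|s|^{p-1}s,\qquad \LL:=\partial_y^2+\frac{n-1}{y}\partial_y.\]
The values $p=p_1,p_2,p_3$ correspond to $m=n,\ n-2,\ (n-2)/2$, and $q_c=n/m$. The substitution $u(x,t)=\kappa^mx^{-a}v(x^\kappa,\kappa^2t)$ turns (\ref{sys}) and (\ref{growth}) into
\begin{equation}\label{sysv}
v_t-\LL v=\epsilon N(v),\qquad -\lim_{y\to0^+}y^{n-1}v_y=f,\qquad v_y(1,t)=0,\qquad |v|\leq Cy^{-m},
\end{equation}
after rescaling $f$ and $T$, whose names we keep. Until Section 5, spatial integrals and the norms $\|\cdot\|_q$ refer to the measure $y^{n-1}\mathrm{d}y$. Constants $C,c>0$ depend only on $n$ and $p$ unless we say otherwise.

Let $S(t)$ be the Neumann semigroup of $\LL$ on $(0,1)$ and $S_0(t)$ the one on $(0,\infty)$. They are symmetric Markov semigroups, with kernels
\[K(t,y,y')=\sum_{k\geq0}\e^{-j_k^2t}e_k(y)e_k(y'),\qquad K_0(t,y,y')=\frac{(yy')^{-\nu}}{2t}\,\e^{-(y^2+y'^2)/4t}I_\nu\Big(\frac{yy'}{2t}\Big).\]
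We extend $K$ by zero outside $[0,1]^2$ and put $\G F(t):=\int_0^tS(t-s)F(s)\dd s$. The operator $\G_0$ is defined likewise with $S_0$. An integrable function is determined by its coefficients along the $e_k$, so Definition \ref{defsol} amounts to
\begin{equation}\label{mild}
v(t)=S(t)v_0+\epsilon\,\G N(v)(t)+\int_0^tf(s)K(t-s,\cdot,0)\dd s.
\end{equation}

\begin{lemma}
Let $G:=\int_0^\infty\e^{-t}K\dd t$. For $0<t\leq1$ we have
\begin{align}
&K\leq Ct^{-n/2},\qquad |\partial_tK|+|\partial_{y'}K|\leq Ct^{-n/2-1} &&\text{on }[0,1]^2,\label{K1}\\
&|K-K_0|\leq Ct &&\text{if }\min(y,y')\leq1/2,\label{K2}\\
&c\max(y,y')^{2-n}\leq G(y,y')\leq C\max(y,y')^{2-n}&&\text{on }[0,1]^2.\label{K3}
\end{align}
\end{lemma}
\begin{proof}
Poisson's integral for $J_\nu$ gives $|e_k|\leq e_k(0)$ and $|e_k'|\leq j_ke_k(0)$. Since $j_k\sim\pi k$ and $e_k(0)\leq Ck^{\nu+1/2}$ for $k\geq1$, summation gives (\ref{K1}).

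From the formula for $K_0$ we get $K_0\leq Ct^{-n/2}\e^{-(y-y')^2/4t}$ and $|\partial_yK_0|\leq(y+y')K_0/(2t)$. Fix $y'\leq1/2$. Then $K_0\leq Ct$ for $y\geq1$. On $(0,1)$, the difference $K-K_0$ solves the linear equation with zero initial value, no flux at $0$, and a flux bounded by $Ct$ at $1$. Comparison with $\pm C(ty^2+nt^2)$ and symmetry yield (\ref{K2}).

Finally, $G(y,y')=c\,\varphi_-(\min(y,y'))\varphi_+(\max(y,y'))$, where $\varphi_\pm>0$ solve $\LL\varphi=\varphi$ with $\varphi_-'(0)=\varphi_+'(1)=0$. On $(0,1]$ these functions are comparable to $1$ and to $y^{2-n}$ respectively.
\end{proof}

The next result is \cite[Theorem 1]{GL} in the present variables. The bound in the supremum norm, with the component along $e_0$ included, is established in Section 3.1 of that paper.

\begin{theorem}\label{linear}
For $0<\tau\leq1$ and $v_0\in L^2$ there is $f$ with $\|f\|_{L^\infty(0,\tau)}\leq\e^{C/\tau}\|v_0\|_2$ such that
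\[S(\tau)v_0+\int_0^\tau f(s)K(\tau-s,\cdot,0)\dd s=0.\]
\end{theorem}

We record two inequalities for $N$. Let $\vartheta_1:=\min(1,p-1)$ and $\vartheta:=m\vartheta_1/2\leq1$. The derivative $N'$ is homogeneous of degree $p-1$ and locally $\vartheta_1$-H\"older. Hence, for $0<\ell\leq1$ and $A\geq1$,
\begin{align}
\ell^2|N'(s)-N'(s')|&\leq C_A(\ell^m|s-s'|)^{\vartheta_1}&&\text{if }|s|,|s'|\leq A\ell^{-m},\label{N1}\\
|N(z+w)-N(z)-N(w)|&\leq C_A\ell^{2\vartheta-2}|w|&&\text{if }|z|\leq A,\ |w|\leq A\ell^{-m}.\label{N2}
\end{align}
The second follows from the first, because its left side is $|w\int_0^1(N'(z+sw)-N'(sw))\dd s|$.

\section{Impulses generated by the source}
In this section $\epsilon=1$, $p_1<p<p_3$ and $\sigma:=(n-m)/2>0$. The Appendix provides a self-similar solution $W$ on the half-line, and a solution $U\leq W$ that leaves zero along $W$ and ends with mass one. For $M>0$ define
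\[U_M(y,t):=\lambda^{-m}U(y/\lambda,t/\lambda^2),\quad \lambda^{2\sigma}=M,\qquad V_M:=N'(U_M),\qquad \omega_0(t):=\min(M,t^\sigma).\]
By Lemmas \ref{profile} and \ref{orbit}, $U_M=\G_0U_M^p$, $\int_0^\infty\|U_M^p\|_1\dd t=M$, and
\begin{equation}\label{U1}
0\leq U_M\leq C\omega_0(t)t^{-n/2}\e^{-y^2/8t}\leq C(y^2+t)^{-m/2},\qquad V_M\leq Ct^{-1}\e^{-cy^2/t}.
\end{equation}
Integrating these bounds we obtain, for $0<h\leq1$,
\begin{equation}\label{U2}
\int_0^h\|(t+y)U_M^p\|_1\dd t\leq Ch^{1/2}M,\qquad \int_h^\infty\|U_M^p\|_1\dd t\leq CM(Mh^{-\sigma})^{p-1}.
\end{equation}
So $U_M^p$ is close to a Dirac mass of size $M$. We shall attach $U_M$ to an arbitrary bounded solution on $(0,1)$.

Let $\gamma\in(0,\vartheta]$ be the number fixed in Lemma \ref{inverse} below. Put $\omega(t):=\omega_0(t)(t/h)^\gamma$ and
\[|\psi|_t:=\|\psi\|_1+t^{n/2}\|\psi\|_\infty,\qquad \|\psi\|_Y:=\sup_{0<t\leq h}\frac{|\psi(t)|_t}{\omega(t)},\qquad \|F\|_Z:=\sup_{0<t\leq h}\frac{t|F(t)|_t}{\omega(t)}.\]
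The Banach spaces $Y,Z$ consist of functions on $(0,1)\times(0,h]$, and $Y_0,Z_0$ are their analogues on the half-line. Note that
\begin{equation}\label{Yinf}
t^{m/2}\|\psi(t)\|_\infty\leq(t/h)^\gamma\|\psi\|_Y,\qquad \int_0^t\|F(s)\|_1\dd s\leq\gamma^{-1}\omega(t)\|F\|_Z.
\end{equation}
The operators $\G:Z\to Y$ and $\G_0:Z_0\to Y_0$ are bounded uniformly in $M$ and $h\leq1$. To see this, use (\ref{Yinf}), the bound $Ct^{-n/2}$ from $L^1$ to $L^\infty$ for $s<t/2$, and the contraction in $L^\infty$ for $s>t/2$.

\subsection{The linearized equation}
The potential $V_M$ has size $1/t$ near $t=0$, so Gronwall's lemma does not apply. We use the Lyapunov--Perron method instead. The compactness argument in Step 1 is close to \cite[Proposition 2.4]{GHLL}.

\begin{lemma}\label{inverse}
There are $\gamma\in(0,\vartheta]$ and linear operators $\mathcal R:Z_0\to Y_0$, bounded uniformly in $M>0$ and $h\in(0,1]$, such that $\psi=\mathcal RF$ satisfies $\psi=\G_0(V_M\psi+F)$.
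\end{lemma}
\begin{proof}
By scaling, and extending $F$ by zero, it suffices to treat $M=1$ on the time interval $(0,\infty)$, with the weight $\omega(t)=\min(1,t^\sigma)t^\gamma$. Let $\|F\|_{Z_0}\leq1$.

\textit{Step 1.} We first solve the equation on $(0,1]$ with $V_*:=pW^{p-1}$ in place of $V_1$. Let $E(t,s)$ be the evolution operator of $\LL+V_*$. Since $V_*\leq C/t$, we have $0\leq E(t,s)\leq CS_0(t-s)$ for $s\leq t\leq4s$. On $X_0:=L^1\cap L^\infty$ consider
\[D\psi:=2^m\psi(2\,\cdot),\qquad P:=DE(4,1),\qquad P_0:=DS_0(3).\]
The norm of $P_0^k=D^kS_0(4^k-1)$ is at most $C4^{-k\sigma}$. The difference
\[P-P_0=D\int_1^4S_0(4-s)V_*(s)E(s,1)\dd s\]
is compact. Indeed, the part $s>4-\delta$ has norm $O(\delta)$, and the rest maps the unit ball to an equicontinuous family dominated by a fixed Gaussian. By the analytic Fredholm theorem, $P$ has finitely many spectral points in $|\zeta|\geq1$. Choose $\gamma\leq\vartheta$ so that none lies in $1<|\zeta|\leq4^{2\gamma}$. Let $\Pi_+$ be the Riesz projection for $|\zeta|>1$, and $\Pi_-:=I-\Pi_+$. Then
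\[\|P^k\Pi_-\|\leq C4^{k\gamma/2},\qquad\|P^{-k}\Pi_+\|\leq C4^{-2k\gamma},\qquad k\geq0,\]
where negative powers are taken on the range of $\Pi_+$.

For $j\leq-1$ set $F_j:=D^{j+1}\int_{4^j}^{4^{j+1}}E(4^{j+1},s)F(s)\dd s$. Since $\|D^j\psi\|_{X_0}=4^{-j\sigma}|\psi|_{4^j}$, we have $\|F_j\|_{X_0}\leq C4^{j\gamma}$. Therefore
\[\Psi_k:=\sum_{j<k}P^{k-1-j}\Pi_-F_j-\sum_{k\leq j\leq-1}P^{k-1-j}\Pi_+F_j,\qquad k\leq0,\]
satisfies $\|\Psi_k\|_{X_0}\leq C4^{k\gamma}$ and $\Psi_{k+1}=P\Psi_k+F_k$. On $[4^k,4^{k+1}]$ define
\[\psi(t):=E(t,4^k)D^{-k}\Psi_k+\int_{4^k}^tE(t,s)F(s)\dd s.\]
Self-similarity gives $D^kE(4^{k+1},4^k)=E(4,1)D^k$, so the pieces match. Moreover $|\psi(t)|_t\leq Ct^{\sigma+\gamma}$. In particular $\|\psi(t)\|_1\to0$ as $t\to0$, whence $\psi=\G_0(V_*\psi+F)$.

\textit{Step 2.} By scaling, Step 1 gives a solution operator $\mathcal R_*$ on every interval $(0,t_0]$, $t_0\leq1$, with the same norm. By Lemma \ref{orbit}, $t\|V_1(t)-V_*(t)\|_\infty\to0$ as $t\to0$. So, for a fixed small $t_0$, the operator $\mathcal R_*(I-(V_1-V_*)\mathcal R_*)^{-1}$ solves the equation with $V_1$ on $(0,t_0]$.

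For $t\geq t_0$ we continue $\psi$ by the Cauchy problem. Since $\|V_1(t)\|_\infty\leq Ct^{-n(p-1)/2}$ is integrable on $(t_0,\infty)$, we have $|\psi(t)|\leq CS_0(t-t_0)|\psi(t_0)|+C\G_0|F|(t)$. Thus $|\psi(t)|_t\leq C\omega(t)$.
\end{proof}

\subsection{The nonlinear equation}
\begin{lemma}\label{fixed}
Given $A\geq1$, there are $h_0,C>0$ such that the following holds for $h\leq h_0$ and $M>0$. Let $z,\bU,\bP$ be functions on $(0,1)\times(0,h]$, with $\bP$ integrable, such that
\begin{itemize}
\item[(a)] $|z|\leq A$ and $|\bU(t)|_t\leq A\omega_0(t)$;
\item[(b)] $\|\G\bP-\bU\|_Y+\|N(\bU)-\bP\|_Z\leq Ah$;
\item[(c)] $I-N'(\bU)\G$ has a linear right inverse $\mathcal Q$ on $Z$ of norm at most $A$.
\end{itemize}
Then there is $g$ with $\|g\|_Z\leq Ch^\vartheta$ such that $w:=\G(\bP+g)$ satisfies
\[N(z+w)-N(z)=\bP+g,\qquad |w|\leq C\,\G|\bU|^p.\]
\end{lemma}
\begin{proof}
For $\|g\|_Z\leq\rho\leq1$ set $w_g:=\G(\bP+g)$ and
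\[\mathcal F(g):=N(z+w_g)-N(z)-\bP-N'(\bU)\G g.\]
A fixed point of $\mathcal Q\mathcal F$ satisfies the required identity. By (b) and (\ref{Yinf}), we have $t^{m/2}|z+w_g-\bU|\leq C(h^{m/2}+h+\rho)$. Hence (\ref{N1}) with $\ell=\sqrt t$ shows that $\mathcal F$ has Lipschitz constant at most $C(h^{m/2}+h+\rho)^{\vartheta_1}$ on this ball. Next,
\[\mathcal F(0)=\big(N(z+w_0)-N(z)-N(w_0)\big)+\big(N(w_0)-N(\bU)\big)+\big(N(\bU)-\bP\big).\]
By (\ref{N2}), the first term is at most $Ct^{\vartheta-1}|w_0|$. Its norm in $Z$ is at most $Ch^\vartheta$, because $|w_0(t)|_t\leq C\omega_0(t)$ and $\gamma\leq\vartheta$. The second term is at most $Ct^{-1}|w_0-\bU|$, so by (b) the last two have norm $O(h)$. Taking first $\rho$ and then $h_0$ small, the contraction principle gives $g$ with $\|g\|_Z\leq Ch^\vartheta$.

Let $\psi:=w-\bU$, so that $\|\psi\|_Y\leq C$. At each point either $|w|\leq2|\bU|$ or $|w|\leq2|\psi|$. Therefore
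\[|N(z+w)-N(z)|\leq C(|w|+|w|^p)\leq C|\bU|^p+b(t)|w|,\qquad b(t):=C\big(1+\|\psi(t)\|_\infty^{p-1}\big).\]
By (\ref{Yinf}), $\int_0^hb\dd t\leq C$. We iterate the inequality $|w|\leq\G(C|\bU|^p+b|w|)$. The $k$-th remainder is $O(C^k/k!)$ in $L^1$, and the semigroup property gives $|w|\leq C\exp(\int_0^hb\dd t)\,\G|\bU|^p$.
\end{proof}

\begin{proposition}\label{impulse}
There are $h_0,\theta_0>0$ with the following property. Let $h\leq h_0$, let $M\in\R$ satisfy $|M|\leq h^{2\sigma}$, and let $|z|\leq1$ on $(0,1)\times(0,h]$. Then there is $w$ such that $H:=N(z+w)-N(z)$ satisfies
\begin{equation}\label{imp1}
w=\G H,\qquad \int_0^h\|H\|_1\dd t\leq C|M|,\qquad |w|\leq C(U_{|M|}+|M|),
\end{equation}
and, for every Lipschitz function $\Psi$ on $[0,1]\times[0,h]$,
\begin{equation}\label{imp2}
\Big|\int_0^h\!\!\int_0^1\Psi H\,y^{n-1}\mathrm{d}y\dd t-M\Psi(0,0)\Big|\leq Ch^{\theta_0}|M|\,\|\Psi\|_{W^{1,\infty}}.
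\end{equation}
For $M=0$ we take $w=U_0=0$.
\end{proposition}
\begin{proof}
Since $N$ is odd we may assume $M>0$. We apply Lemma \ref{fixed} with $\bU=U_M$ and $\bP=U_M^p$. Condition (a) follows from (\ref{U1}).

For (b), write $\G\bP-\bU=(\G-\G_0)U_M^p$. By (\ref{K2}), the part of the source in $y'\leq1/2$ contributes at most $Ct\int_0^t\|U_M^p\|_1\dd s=Ct\|U_M(t)\|_1$. For $y'\geq1/2$ and $s\leq t$ we have $U_M^p\leq C\omega_0(t)$. Hence
\begin{equation}\label{GP}
|\G U_M^p-U_M|\leq Ct\,\omega_0(t)\leq Ch\,\omega(t)\quad\text{on }(0,1).
\end{equation}

For (c), extend $F\in Z$ by zero and set $g:=F+V_M\mathcal RF$. Then $\mathcal RF=\G_0g$ and $\|g\|_{Z_0}\leq C\|F\|_Z$. On $(0,1)$,
\[(I-V_M\G)g=F+V_M(\G_0-\G)g.\]
For $y\leq1/2$, (\ref{K2}) and (\ref{Yinf}) give $|(\G_0-\G)g|\leq Ct\,\omega(t)\|F\|_Z$. For $y\geq1/2$ we have $tV_M\leq Ct$. Thus the last term has norm at most $Ch\|F\|_Z$, and a Neumann series gives the right inverse.

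We obtain $H=U_M^p+g$, with a new $g$ such that $\int_0^h\|g\|_1\dd t\leq Ch^\vartheta M$. Now (\ref{imp1}) follows from (\ref{GP}), and (\ref{imp2}) follows from (\ref{U2}) with $\theta_0=\min(1/2,\vartheta,\sigma(p-1))$.
\end{proof}

If $z$ solves (\ref{mild}) with $f=0$, then so does $z+w$, with the same initial value.

\section{Control at the left endpoint}
\subsection{Null controllability}
Here we prove statements (1) and (3) of Theorem \ref{Teo1}. In case (1) let $\|v\|_X:=\|y^{n-2}v\|_\infty$, and in case (3) let $\|v\|_X:=\|v\|_\infty$.

\begin{lemma}\label{step}
There are $\theta,C_1>0$ such that, if $0<\tau\leq1$ and $\|v_0\|_X\leq\eta\leq\e^{-C_1/\tau}$, then (\ref{mild}) has a solution on $[0,\tau]$ with
\[\|v(\tau)\|_X\leq\eta^{1+\theta},\qquad \|f\|_\infty+\int_0^\tau\|N(v)\|_1\dd t\leq\eta^{1/2},\qquad |v|\leq Cy^{-m}.\]
In case (3), $f=0$ and $v$ is locally bounded outside finitely many points $(0,t_i)$.
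\end{lemma}
\begin{proof}
Fix a small $\delta>0$, depending on $n$ and $p$. If $C_1$ is large, each factor $C\e^{C/\tau}$ or $C\tau^{-C}$ below is at most $\eta^{-\delta^2}$.

\textit{Case (1).} We take $f=0$ on $(0,\tau/2)$, and then the control given by Theorem \ref{linear} for $S(\tau/2)v_0$. Since $X\subset L^1$, (\ref{K1}) gives $\|f\|_\infty\leq\eta^{1-\delta^2}$. Let $v^0$ be the solution of the linear problem, so that $v^0(\tau)=0$. We have $S(t)G(\cdot,0)\leq\e^tG(\cdot,0)$ and $\int_0^1K\dd t\leq\e\,G$. So (\ref{K3}) yields $\|v^0(t)\|_X\leq\eta^{1-2\delta^2}$.

As $(n-2)p<n$, the function $y^{-(n-2)p}$ is integrable, and (\ref{K3}) also gives $\G(y^{-(n-2)p})\leq Cy^{2-n}$. Hence $v\mapsto v^0+\epsilon\G N(v)$ is a contraction on the ball $\sup_t\|v(t)\|_X\leq2\eta^{1-2\delta^2}$. Its fixed point satisfies $\|v(\tau)\|_X\leq C\eta^{p(1-2\delta^2)}$. Since $n-2<m$, all the assertions follow.

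\textit{Case (3).} Let $\tilde f$ be the control of Theorem \ref{linear} for $v_0$ and the time $\tau/2$. Then $\|\tilde f\|_{L^1}\leq\eta^{1-\delta^2}$ and
\begin{equation}\label{virtual}
S(\tau)v_0+\int_0^{\tau/2}\tilde f(s)K(\tau-s,\cdot,0)\dd s=0.
\end{equation}
This control is never applied; it only prescribes the masses. Put
\[k:=\lceil\eta^{-\delta}\rceil,\qquad h:=\frac{\tau}{2k},\qquad t_i:=ih,\qquad M_i:=\int_{t_i}^{t_{i+1}}\tilde f\dd s,\quad 0\leq i<k.\]
Then $\eta^{2\delta}\leq h\leq\eta^\delta\leq h_0$ and $|M_i|\leq h^{2\sigma}$.

Define successively $v:=z_i+w_i$ on $[t_i,t_{i+1}]$. Here $z_i$ is the bounded solution with $f=0$ and $z_i(t_i)=v(t_i)$, and $w_i$ is given by Proposition \ref{impulse} for $z_i$ and $M_i$. On $[\tau/2,\tau]$ let $v:=z_k$ be the bounded solution. As long as $|z_i|\leq1$ we have $\|z_i(t)\|_\infty\leq\e^{t-t_i}\|v(t_i)\|_\infty$, while $\|w_i(t_{i+1})\|_\infty\leq Ch^{-n/2}|M_i|$ by (\ref{imp1}). By induction the construction can be completed, and
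\[|z_i|\leq\e\big(\eta+Ch^{-n/2}\|\tilde f\|_{L^1}\big)\leq\eta^{1-(n+1)\delta}<1,\qquad0\leq i\leq k.\]

The function $v$ solves (\ref{mild}) with $f=0$, and $N(v)=N(z_i)+H_i$ on $[t_i,t_{i+1}]$. We subtract (\ref{virtual}) from (\ref{mild}) at time $\tau$, and apply (\ref{imp2}) on each interval to $\Psi(y',s)=K(\tau-s,y,y')$. By (\ref{K1}),
\[\|v(\tau)\|_\infty\leq C\tau^{-n/2-1}(h^{\theta_0}+k^{-1})\|\tilde f\|_{L^1}+\eta^{p(1-(n+1)\delta)}\leq\eta^{1+\theta_0\delta-2\delta^2}+\eta^{p(1-(n+1)\delta)}.\]
Both exponents exceed $1$ when $\delta$ is small. The remaining assertions follow from (\ref{imp1}) and (\ref{U1}).
\end{proof}

Suppose first that $T\leq1$. For $j\geq1$ set
\[\tau_j:=\frac{T}{j(j+1)},\qquad \eta_j:=\exp\Big(-\frac{C_2(1+\theta)^{j-1}}{T}\Big),\qquad C_2:=C_1\sup_{j\geq1}\frac{j(j+1)}{(1+\theta)^{j-1}}.\]
Then $\sum\tau_j=T$, $\eta_j\leq\e^{-C_1/\tau_j}$ and $\eta_{j+1}=\eta_j^{1+\theta}$. If $\|v_0\|_\infty\leq\eta_1$, we apply Lemma \ref{step} on consecutive intervals of lengths $\tau_j$. The resulting $f$ is bounded, $N(v)$ is integrable on $Q$, and $|v|\leq Cy^{-m}$. On the $j$-th interval $\|v(t)\|_1\leq C\eta_j^{1/2}$. Hence $v$ is a solution on $[0,T]$ with $v(T)=0$.

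In case (3), the bound $|v|\leq Cy^{-m}$ and dominated convergence give $v\in C([0,T];L^q)$ for $1\leq q<n/m$. If $T>1$, we follow the bounded solution until time $T-1$; it stays small when $v_0$ is small. This proves (1) and (3).

\subsection{Lack of null controllability}
A bounded solution with $f=0$ solves a linear equation with a bounded potential. By backward uniqueness \cite{BT}, it cannot vanish at time $T$ unless $v_0=0$. So in each negative statement it is enough to show that $f=0$ and that $v$ is bounded.

\begin{proof}[Proof of Theorem \ref{Teo1}(2)]
Take $\chi\in C_c^\infty(0,T)$ and put
\[\bar v:=\int_0^T\chi v\dd t\in L^p,\qquad F:=\int_0^T\big((\chi+\chi')v+\epsilon\chi N(v)\big)\dd t\in L^1,\qquad \bar f:=\int_0^T\chi f\dd t.\]
Comparing coefficients along the $e_k$, we find $\bar v(y)=\bar f\,G(y,0)+\int G(y,\cdot)F$. By (\ref{K3}) and dominated convergence, the last term is $o(y^{2-n})$ as $y\to0$. Since $y^{2-n}\notin L^p$ for $p\geq p_2$, we get $\bar f=0$. Thus $f=0$.

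Now let $\epsilon=-1$ and $B_k:=\min(|v|^{p-1},k)$. Then $v$ solves $v_t-\LL v+B_kv=(B_k-|v|^{p-1})v$, whose right side tends to zero in $L^1(Q)$. The evolution operators of $\LL-B_k$ are contractions in $L^1$ and in $L^\infty$. Letting $k\to\infty$ we obtain $|v|\leq\|v_0\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Teo1}(4a)]
The potential $B:=|v|^{p-1}$ belongs to $L^\infty(0,T;L^r)$ with $r=q/(p-1)>n/2>1$. By (\ref{K1}) and interpolation,
\[\|S(t)B(s)\|_{L^\infty\to L^\infty}+\|B(s)S(t)\|_{L^1\to L^1}\leq Ct^{-n/(2r)},\]
with $C$ depending on $v$ and $T$. The right side is integrable in $t$. By the first bound, the linear equation $\tilde v=S(\cdot)v_0+\G(B\tilde v)$ has a bounded solution. The function $g:=B(v-\tilde v)\in L^1(Q)$ satisfies $g=B\G g$, so it vanishes by the second bound. Hence $v=\tilde v$. If $p<p_1$ we may take $q=1$.
\end{proof}

Under the hypotheses of (4b) we have $f=0$ by (2). Comparison with the equation $z'=z^p$ shows that the bounded solution exists on $[0,T]$. The next result therefore completes the proof of Theorem \ref{Teo1}.

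\begin{proposition}
Let $\epsilon=1$, $p>p_3$ and $f=0$. If $v$ and $z$ solve (\ref{mild}) on $[0,T]$ with the same initial value, $|v|\leq Cy^{-m}$ and $z$ is bounded, then $v=z$.
\end{proposition}
\begin{proof}
Constants may now depend on $v$, $z$ and $T$. Extend $w:=v-z$ by zero to $t<0$. By (\ref{N2}) with $\ell=y$,
\[w_t-\LL w=N(w)+R,\qquad |R|\leq Cy^{2\vartheta-2}|w|,\qquad w_y(1,t)=0.\]
We apply the local parabolic $L^q$ estimates on cylinders of size $\rho$ at distance $\rho$ from $y=0$. They show that $w_y$ is continuous for $y>0$, that $|w_y|\leq Cy^{-m-1}$, and that the mean of $w_t^2+w_{yy}^2$ on such a cylinder is at most $C\rho^{-2m-4}$. Since $2m+2<n$, the function
\[y^2w_t^2+y^2w_{yy}^2+w_y^2+y^{-2}w^2+|w|^{p+1}\]
is integrable on $Q$. Hence the boundary terms at $y=0$ in the integrations by parts below, once integrated in time, vanish along a sequence.

Write $F:=|w|^{p+1}/(p+1)$. The multipliers $y^2w_t$, $yw_y$ and $w$ give
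\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}t}\int y^2\Big(\frac{w_y^2}2-F\Big)&=-\int y^2w_t^2-2\int yw_yw_t+\int y^2Rw_t,\\
\int yw_yw_t&=\frac{n-2}2\int w_y^2-n\int F+F(1,t)+\int yRw_y,\\
\int ww_t&=-\int w_y^2+(p+1)\int F+\int Rw.
\end{align*}
Define
\[\mathcal E:=\int y^2\Big(\frac{w_y^2}2-F\Big)-\frac n{p+1}\int w^2,\qquad c_*:=n-2-\frac{2n}{p+1}.\]
The assumption $p>p_3$ says exactly that $c_*>0$. The three identities combine into
\begin{equation}\label{E1}
\mathcal E'=-\int y^2w_t^2-c_*\int w_y^2-2F(1,t)+\int R\Big(y^2w_t-2yw_y-\frac{2n}{p+1}w\Big).
\end{equation}
The multiplier $y^2w$ produces the same functional:
\begin{equation}\label{E2}
\frac12\frac{\mathrm{d}}{\mathrm{d}t}\int y^2w^2=-(p+1)\mathcal E+\frac{p-1}2\int y^2w_y^2-w(1,t)^2+\int y^2Rw.
\end{equation}

For $j\in\{0,2\}$, Hardy's inequality reads $\int y^{j-2}w^2\leq C\int y^jw_y^2+Cw(1,t)^2$. Splitting the interval at a small value of $y$ and using the trace inequality at $y=1$, we deduce for every $\delta>0$ that
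\begin{equation}\label{hardy}
\int y^{j-2+2\vartheta}w^2+w(1,t)^2\leq\delta\int y^jw_y^2+C_\delta\int y^2w^2.
\end{equation}
Note that $y^2R^2+|Rw|\leq Cy^{2\vartheta-2}w^2$. So (\ref{E1}), Young's inequality and (\ref{hardy}) with $j=0$ give, for every $\delta>0$,
\[\mathcal E'\leq-(1-\delta)\int y^2w_t^2+C_\delta\int y^2w^2,\qquad\mathcal E(0)=0.\]
Let $I(t):=\int_0^t\|yw\|_2^2\dd s$ and $J(t):=\int_0^t\|yw_t\|_2^2\dd s$. From (\ref{E2}) and (\ref{hardy}) with $j=2$ we get
\[I''\geq2(p+1)(1-\delta)J-C_\delta(I+I').\]
Since $w(0)=0$, the Cauchy--Schwarz inequality gives $(I')^2\leq4IJ$.

Fix $\delta$ with $c_1:=(p+1)(1-\delta)/2-1>0$. If $I\not\equiv0$, there is $t_0\in[0,T)$ with $I(t_0)=0$ and $I>0$ on $(t_0,T]$. On this interval $L:=\log I$ satisfies
\[L''\geq c_1(L')^2-C(1+L')\geq-C'.\]
Thus $L+C't^2/2$ is convex, and so it is bounded below near $t_0$. This contradicts $I(t_0)=0$.
\end{proof}

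\section{Impulses at interior points}
We now prove Theorem \ref{Teo2}. In this section $n\geq1$ is an integer and norms refer to Lebesgue measure. The symbols $S,K,\G$ refer to the Dirichlet Laplacian in $\Omega$, and $S_0,K_0,\G_0$ to the Laplacian in $\R^n$. A mild solution is a solution of $u=S(\cdot)u_0+\G N(u)$ in $C([0,T];L^1(\Omega))$. Constants may depend on $\Omega$.

We regard $U$ as a radial function on $\R^n$, rescaled so that $U^p$ has integral one. Then (\ref{U1}) and (\ref{U2}) hold with $y=|x|$. The proof of Lemma \ref{inverse} does not use radial symmetry, so that lemma holds for functions on $\R^n$.

\begin{proposition}\label{multi}
Given $A\geq1$ and $0<\varsigma<1/2$, there are $h_0,C>0$ with the following property. Let $h\leq h_0$, $h^{1/2-\varsigma}\leq r\leq1$, $0<M\leq1$, and $|z|\leq A$ on $\Omega\times(0,h]$. Let $B(x_j,2r)$ be disjoint balls in $\Omega$, let $\epsilon_j=\pm1$, and put $U^j:=U_M(\cdot-x_j,\cdot)$. Then there are $w,g$ such that $w=\G(N(z+w)-N(z))$ and
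\[N(z+w)-N(z)=\sum_j\epsilon_j(U^j)^p+g,\qquad\int_0^h\|g\|_1\dd t\leq Cr^{-n}h^\vartheta M,\qquad|w|\leq C\Big(M+\sum_jU^j\Big).\]
\end{proposition}
\begin{proof}
In the definition of $Y$ and $Z$, but not of $Y_0$ and $Z_0$, replace $\|\psi\|_1$ by $\|\psi\|_{1,r}:=\sup_x\|\psi\|_{L^1(\Omega\cap B(x,r))}$. Since $0\leq K\leq K_0$, the operator $S(t)$ is a contraction for this norm, and $\|S(t)\psi\|_\infty\leq Ct^{-n/2}\|\psi\|_{1,r}$ for $t\leq r^2$. So $\G:Z\to Y$ is uniformly bounded, and Lemma \ref{fixed} holds with the same proof. We check its hypotheses for
\[\bU:=\sum_j\epsilon_jU^j,\qquad\bP:=\sum_j\epsilon_j(U^j)^p.\]

Let $B_j:=B(x_j,r)$, $B_j':=B(x_j,r/2)$ and $V^j:=N'(U^j)$. We write $O(t^\infty)$ for a quantity bounded by $C_kt^k$ for every $k$, uniformly in the parameters. We have $r^2/t\geq t^{-2\varsigma}$, and there are at most $Cr^{-n}\leq Ct^{-n/2}$ points $x_j$. Hence (\ref{U1}) and the maximum principle give the following facts.
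\begin{itemize}
\item[(i)] Outside $B_j'$, both $U^j/\omega_0$ and $V^j$ are $O(t^\infty)$.
\item[(ii)] $(K_0-K)(t,x,x')=O(t^\infty)$ if $x$ or $x'$ lies in $B_j$.
\item[(iii)] $K_0(t,x,x')=O(t^\infty)$ if $x\in B_j'$ and $x'\notin B_j$.
\end{itemize}
By (i), condition (a) holds, $N(\bU)-\bP=\omega_0O(t^\infty)$, and $N'(\bU)-\sum V^j=O(t^\infty)$. As in (\ref{GP}), (i) and (ii) give $\G\bP-\bU=\omega_0O(t^\infty)$. This proves (b).

For (c), let $\|F\|_Z\leq1$. Let $\psi_j$ be given by Lemma \ref{inverse}, centered at $x_j$, for the source $1_{B_j}F$. Then $\psi_j=\G_0g_j$ with $g_j:=1_{B_j}F+V^j\psi_j$. The function $g:=F+\sum V^j\psi_j$ satisfies $\|g\|_Z\leq C$ by (\ref{U1}), and
\[(I-N'(\bU)\G)g-F=\sum_jV^j(\G_0g_j-\G g)+\Big(\sum_jV^j-N'(\bU)\Big)\G g.\]
By (i), $g-g_j=\omega\,O(t^\infty)$ on $B_j$. Also $\|g\|_1\leq Cr^{-n}\|g\|_{1,r}$. So (ii) and (iii) show that $\G_0g_j-\G g=\omega\,O(t^\infty)$ on $B_j'$. Using (i) outside $B_j'$, we see that the whole right side is $\omega\,O(t^\infty)$. A Neumann series gives (c).

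The conclusion follows from Lemma \ref{fixed}, because $|\bU|^p\leq\sum(U^j)^p+CM$ and $\G(U^j)^p\leq U^j$.
\end{proof}

\subsection{Small data}
Fix a cube $\Omega_0\Subset\Omega$. The linear heat equation is null controllable in time $\tau/2$ by a control $\tilde f\in L^2(\Omega_0\times(0,\tau/2))$ of norm at most $\e^{C/\tau}\|u_0\|_2$, see \cite{FCZ}. The Dirichlet kernel satisfies the bounds (\ref{K1}). Proposition \ref{multi}, with one point and a fixed $r$, together with (\ref{U2}), gives Proposition \ref{impulse} at every point of $\Omega_0$, with uniform constants.

We repeat case (3) of Lemma \ref{step} with one change. Divide $\Omega_0\times(0,\tau/2)$ into $k^{n+1}$ equal boxes, and put $h:=\tau/(2k^{n+1})$. Each of the $k$ time layers contains $k^n$ boxes and $k^n$ intervals $[t_i,t_{i+1}]$, and we match the boxes with the intervals. At time $t_i$ we emit an impulse at the spatial center of the corresponding box, with mass equal to the integral of $\tilde f$ over that box.

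Each impulse lies within a distance $C/k$ of every point of its box, and $\eta^{(n+2)\delta}\leq h\leq\eta^\delta$. The estimates in the proof of Lemma \ref{step} therefore hold with $1-C\delta$ in place of $1-(n+1)\delta$. The iteration that follows that lemma proves Theorem \ref{Teo2} for small $\|u_0\|_\infty$. Indeed, at each time $|u|\leq C|x-x_*|^{-m}$ for some point $x_*$. So $u$ is bounded in $L^q$ for all $q<n/m$, and its continuity in these spaces follows by interpolation with $L^1$.

\subsection{Large data}
It remains to reach an arbitrarily small state in $L^\infty$ before time $T/2$, with finitely many impulses. Let $A:=1+2\|u_0\|_\infty$; constants may now depend on $A$. Choose $\varsigma>0$ so small that
\[(1-2\varsigma)n>2\sigma,\qquad1-2\varsigma>np\varsigma.\]
For small $h$ put $r:=h^{1/2-\varsigma}$ and $M:=A(4r)^n$. Then $Mh^{-\sigma}\to0$ and $r^2h^{-np\varsigma}\to0$ as $h\to0$.

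Take a grid of cubes of side $4r$, grouped into larger cubes of side comparable to $\sqrt r$. In each larger cube $\mathcal C\subset\Omega$, select the centers of $\lfloor|\int_{\mathcal C}u_0|/M\rfloor$ small cubes, and give them the sign of $-\int_{\mathcal C}u_0$. This is possible because $|u_0|\leq A$. The resulting measures $\sum\epsilon_jM\delta_{x_j}$ are bounded and converge weakly to $-u_0\dd x$.

On $[0,h]$ let $u:=z+w$, where $z$ is the bounded solution with datum $u_0$ and $w$ is given by Proposition \ref{multi}. By that proposition and (\ref{U2}), the measures $1_{\{t<h\}}N(u)\dd x\dd t$ are bounded and
\begin{equation}\label{weak}
1_{\{t<h\}}N(u)\dd x\dd t\rightharpoonup-u_0\dd x\otimes\delta_{t=0}\qquad\text{as }h\to0.
\end{equation}
Moreover $\|u(h)\|_\infty\leq Ch^{-n\varsigma}$ and $\|u(h)\|_{1,r}\leq Cr^n$, so that $\|S(r^2)u(h)\|_\infty\leq C$.

After time $h$ we follow the bounded solution. Since $r^2h^{-np\varsigma}\to0$, it exists until $h+r^2$, and $\int_h^{h+r^2}\|N(u)\|_\infty\dd t\to0$. Hence $\|u(h+r^2)\|_\infty\leq A_1$, with $A_1$ independent of $h$. For every sufficiently small $t_*>0$, also independent of $h$, we then have $|u|\leq2A_1$ on $[h+r^2,t_*]$.

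The functions $(x',s)\mapsto K(t_*-s,x,x')$, $x\in\Omega$, are bounded and equicontinuous for $s\leq t_*/2$. So by (\ref{weak}) the contribution of $(0,h)$ to Duhamel's formula converges uniformly to $-S(t_*)u_0$, and
\[\limsup_{h\to0}\|u(t_*)\|_\infty\leq t_*(2A_1)^p.\]
We choose first $t_*$ and then $h$ small, follow the bounded solution until $T/2$, and apply the result for small data on $[T/2,T]$. This proves Theorem \ref{Teo2}.

\appendix
\section{Self-similar solutions}
Let $n\geq1$ be real, $p>1+2/n$ and $(n-2)p<n+2$. For integer $n$ the next lemma goes back to Haraux and Weissler \cite{HW}. Since we need all real $n$, we include a proof, which follows the variational approach of \cite{EK}.

\begin{lemma}\label{profile}
There is a solution $\phi$ of $\LL\phi+\frac\xi2\phi'+\frac m2\phi+\phi^p=0$ with $\phi'(0)=0$ and $0<\phi(\xi)\leq C\e^{-\xi^2/6}$. Thus $W(y,t):=t^{-m/2}\phi(y/\sqrt t)$ solves $W_t-\LL W=W^p$. The only solutions $\tilde\phi$ of the same problem with $0\leq\tilde\phi\leq\phi$ are $0$ and $\phi$.
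\end{lemma}
\begin{proof}
Let $\varpi:=\xi^{n-1}\e^{\xi^2/4}$ and write $\phi=\e^{-\xi^2/8}\psi$. Then
\[\int_0^\infty\Big(\phi'^2-\frac m2\phi^2\Big)\varpi\dd\xi=\|\psi\|^2+\Big(\frac n4-\frac m2\Big)\int_0^\infty\psi^2\xi^{n-1}\dd\xi,\qquad\|\psi\|^2:=\int_0^\infty\Big(\psi'^2+\frac{\xi^2}{16}\psi^2\Big)\xi^{n-1}\dd\xi.\]
This form is coercive, because $\|\psi\|^2\geq\frac n4\int_0^\infty\psi^2\xi^{n-1}\dd\xi$ and $m<n$.

Choose $\varrho>\max(0,(n-2)/2)$ with $\varrho<m$ and $(p+1)\varrho<n$. The Cauchy--Schwarz inequality gives $|\psi(\xi)|\leq C\|\psi\|\max(1,\xi^{-\varrho})$. By dominated convergence, the functional $\int_0^\infty|\phi|^{p+1}\varpi\dd\xi$ is weakly sequentially continuous. So the form has a nonnegative minimizer on a level set of this functional. A multiple of it is positive and satisfies
\[-\varpi(\xi)\phi'(\xi)=\int_0^\xi\Big(\frac m2\phi+\phi^p\Big)\varpi\dd s.\]
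Near $0$, a bound $\phi\leq C\xi^{-\varrho}$ gives $|\phi'|\leq C\xi^{1-p\varrho}$, which lowers the exponent by $2-(p-1)\varrho>0$. After finitely many steps $\phi$ is bounded, and then $\phi'(0)=0$. For large $\xi$ we have $\LL\psi\geq\xi^2\psi/32$ and $\psi\to0$. Comparison gives $\psi\leq C\e^{-\xi^2/24}$, which is the stated decay.

Finally, $\Theta:=\varpi(\phi\tilde\phi'-\phi'\tilde\phi)$ vanishes at $0$, and $\Theta'=\varpi\phi\tilde\phi(\phi^{p-1}-\tilde\phi^{p-1})\geq0$. If $\Theta\not\equiv0$, then $(\tilde\phi/\phi)'=\Theta/(\varpi\phi^2)\to\infty$, contrary to $\tilde\phi\leq\phi$. Hence $\Theta'\equiv0$, and $\tilde\phi$ is $0$ or $\phi$.
\end{proof}

The orbit joining $\phi$ to $0$ is obtained by a standard monotonicity argument; see \cite{FY} for connecting orbits of the semilinear heat equation.

\begin{lemma}\label{orbit}
Let $\sigma=(n-m)/2$. There is a function $U$ on $(0,\infty)^2$ with $0\leq U\leq W$, $U=\G_0U^p$ and $\int_0^\infty\|U^p\|_1\dd t=1$, such that
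\[U\leq C\min(1,t^\sigma)\,t^{-n/2}\e^{-y^2/8t},\qquad \lim_{t\to0}t^{m/2}\|U(t)-W(t)\|_\infty=0.\]
\end{lemma}
\begin{proof}
Writing $U=t^{-m/2}\mathcal U(y/\sqrt t,\log t)$ makes the equation autonomous, with equilibrium $\phi$. For $1/2<\theta<1$, let $\mathcal U_\theta(\xi,s)$ be the solution with value $\theta\phi$ at $s=0$. Since $\theta\phi$ is a supersolution, $\mathcal U_\theta$ decreases in $s$ to an equilibrium, which is $0$ by Lemma \ref{profile}.

Choose $s_\theta$ with $\mathcal U_\theta(0,s_\theta)=\phi(0)/2$. By continuous dependence, $s_\theta\to\infty$ as $\theta\to1$. The translates $\mathcal U_\theta(\cdot,s_\theta+\cdot)$ are dominated by $\phi$ and locally equicontinuous. Along a subsequence they converge to a solution $\mathcal U$, defined for all $s\in\R$, nonincreasing in $s$, and with $\mathcal U(0,0)=\phi(0)/2$. Its limits as $s\to-\infty$ and $s\to\infty$ are uniform, and they equal $\phi$ and $0$ by Lemma \ref{profile}.

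For $t\leq1$ the stated bound follows from $U\leq W$. Given $\delta>0$, we have $U^{p-1}\leq\delta/t$ for large $t$, and hence $\|U(t)\|_\infty\leq C_\delta t^{\delta-n/2}$. As $n(p-1)/2>1$, it follows that $\int_1^\infty\|U\|_\infty^{p-1}\dd t<\infty$. Therefore
\[U(t)\leq CS_0(t-1)\e^{-y^2/8}\leq Ct^{-n/2}\e^{-y^2/8t},\qquad t\geq1.\]
Since $\|U(t)\|_1\to0$ as $t\to0$, we have $U=\G_0U^p$. Thus $\int_0^\infty\|U^p\|_1\dd t=\lim_{t\to\infty}\|U(t)\|_1$ is finite and positive. A rescaling makes it equal to one and leaves $W$ unchanged.
\end{proof}

\end{document}
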